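# Certified Global Optimization of the Gaussian Process Lower Confidence Bound in Near-Linear Time for Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for Bayesian optimization usually assume a globally optimized acquisition function. We determine the cost of this step for the lower confidence bound on $[0,1]^d$, with an RBF or Matérn kernel, fixed hyperparameters and positive noise variance. Let $L$ bound the dimension, the logarithm of the sample size $N$, and the bit lengths of the accuracy $\epsilon$ and the other numerical parameters. For arbitrary data, an $\epsilon$-global minimizer and a lower bound certifying it can be computed in time $NL^{O(d)}$. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(d)$, even with any fixed polynomial dependence on $N$.

We then maintain a certified minimizer as observations arrive, allowing an extra gap of $\theta(1+\beta^{1/2})$ posterior standard deviations, where $\beta$ is the exploration parameter. The certificate holds for all data. When the data follow the Gaussian process model, under any adaptive design, the expected amortized cost is $L^{O(d)}/\theta^2$ per observation. In fixed dimension, $T$ such iterations take expected time $T\,\mathrm{polylog}\,T$ and retain the standard Bayesian regret bound up to a factor $1+o(1)$.

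## 1 INTRODUCTION

Bayesian optimization (BO) minimizes an expensive function by fitting a Gaussian process (GP) to past evaluations and sampling where an acquisition function is best. The classical analysis of the lower confidence bound (LCB) rule takes a global minimizer of the LCB at every iteration as given (Srinivas et al., 2012). The LCB is non-convex, so this is a substantial assumption. Local solvers give no certificate, and the size of a grid that does grows like $\epsilon^{-\Omega(d)}$.

Xie et al. (2025) address the problem with PK-MIQP. They replace the kernel by a piecewise-linear function of distance and solve the resulting mixed-integer program by branch-and-bound. They bound the approximation error and the regret, but not the running time. Each observation adds binary variables, and the program is solved again at every iteration. Their work raises two questions. How expensive is one certified global optimum? And must that price be paid again after every observation?

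This paper answers both for the LCB. We also approximate the kernel piecewise, but by polynomials in the input, on cubes of many sizes. The LCB problem then splits into a near-linear number of small semialgebraic problems, arranged in a tree. A low-dimensional Gaussian summary at each node tells us when the solutions below that node have become stale. The expected number of such events is bounded by the information that the data can carry about the summary.

For RBF and Matérn kernels with fixed hyperparameters and positive noise, and with $L$ as in Section 3.3, our contributions are:

1. We compute a certified $\epsilon$-global minimizer of the LCB in deterministic time $NL^{O(d)}$, for arbitrary data (Theorem 4.5). In fixed dimension this is near-linear in $N$ and polylogarithmic in $1/\epsilon$.
2. We maintain a certified global minimizer of the *current* LCB, up to a gap proportional to the posterior standard deviation. Under the GP model and in fixed dimension, the expected amortized cost is polylogarithmic (Theorem 4.7).
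3. We show that, under the Exponential Time Hypothesis (ETH), the exponent $O(d)$ in the first result is optimal up to a constant factor (Theorem 5.1).
4. We obtain a full BO loop with certified steps, the standard Bayesian regret bound and near-linear expected running time in fixed dimension (Corollary 5.2).

These are complexity results. The constants are large, and we report no experiments.

## 2 RELATED WORK

Deterministic global optimization of GP models has mostly used branch-and-bound. Schweidtmann et al. (2021) develop reduced-space relaxations, which Georgiou et al. (2025) test inside BO. Tang et al. (2026) combine piecewise-linear and analytic bounds for the posterior mean and prove $\epsilon$-global convergence. Woodworth et al. (2022) certify minima of smooth periodic functions by kernel sums of squares. We know of no running-time bound for these methods that is polylogarithmic in $1/\epsilon$.

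The closest algorithmic result is due to Lee et al. (2019). They find the mode of a Gaussian kernel density estimate in near-linear time for fixed dimension, by passing Taylor expansions to a solver for polynomial inequalities. Our leaf problem uses their idea. Their objective has one scale and given weights. It involves no matrix inverse, variance term, non-smooth kernel or updates.

On the hardness side, Wycoff (2026) reduces MAXCUT to acquisition optimization for a spherical-linear model. Our lower bound adapts the polygon encoding used by Knauer et al. (2015) for norm maximization.

Other work reduces the number or quality of acquisition solves. Calandriello et al. (2022) repeat evaluations and run in time $\tilde O(T+\gamma_T(A+\gamma_T^3))$, where $\gamma_T$ is the information gain and $A$ is the cost of one solve. Kim et al. (2025) use random grids, at an extra regret of $\tilde O(T^{1-1/d})$. Our refresh rule is related to determinant-based rare switching (Abbasi-Yadkori et al., 2011) and lazy variance updates (Desautels et al., 2014). We apply such a rule locally, at every node of a tree, to the mean and covariance together.

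Finally, we need fast posterior computations as a tool. We use multiscale Kalman recursions (Chou et al., 1994; Katzfuss, 2017), Gaussian sums (Beylkin and Monzón, 2005), the conjugation argument of Combes and Thomas (1973), and sparse approximate inverses (Grote and Huckle, 1997). The near-linear factorizations of Schäfer et al. (2021) have error bounds that depend on how evenly the design is spread. BO designs cluster, so we prove the version we need.

## 3 BACKGROUND

### 3.1 Gaussian Processes

The domain is $\mathcal X=[0,1]^d$. The kernel $k$ has unit variance and lengthscale $\ell$. It is either the RBF kernel $\exp(-\|x-x'\|^2/2\ell^2)$ or a Matérn kernel with fixed rational smoothness $\nu>0$. Given points $X=(x_1,\dots,x_N)$ in $\mathcal X$, values $y$ and noise variance $\lambda\in(0,1]$, the posterior mean and variance are

$$\mu(x)=K_{xX}(K_{XX}+\lambda I)^{-1}y,\qquad \sigma^2(x)=K_{xx}-K_{xX}(K_{XX}+\lambda I)^{-1}K_{Xx}.$$

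The points may cluster or repeat.

### 3.2 Bayesian Optimization

For $\beta\ge0$, the LCB is $\alpha=\mu-\beta^{1/2}\sigma$. A subscript $t$ refers to the first $t$ observations.

Data *follow the GP model* if $y_t=f(x_t)+e_t$, where $f\sim\mathcal{GP}(0,k)$ and the $e_t\sim\mathcal N(0,\lambda)$ are independent. Each $x_t$ may be any measurable function of the past observations and of independent randomness.

The cumulative regret is $R_T=\sum_{t\le T}(f(x_t)-\min f)$. The information gain is $\gamma_T=\max_{|X|=T}\frac12\log\det(I+\lambda^{-1}K_{XX})$.

### 3.3 Cost Model and Polynomial Feasibility

Time counts bit operations on a random-access machine. The tolerances are $\epsilon,\theta\in(0,1]$. The integer $L$ satisfies

$$d\le L,\qquad N\le 2^L,\qquad |y_i|\le 2^L,$$

and each of $\ell,\lambda,\beta^{1/2},\epsilon,\theta$ is a ratio of integers at most $2^L$. Coordinates and observations are given by binary expansions, of which we read $L^{O(1)}$ digits. Implied constants depend only on $\nu$, and we may assume that $L$ exceeds a large constant.

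We use the following result of Renegar (1992). *Feasibility of $s$ polynomial inequalities of degree at most $D$ in $n$ real variables, with $B$-bit integer coefficients, can be decided in time $(sD)^{O(n)}B^{O(1)}$.*

## 4 METHODOLOGY

Set

$$p=\rho=L^5,\qquad \eta=e^{-L^4},\qquad \tau=2^{-L^3},\qquad \epsilon_0=2^{-5L}.$$

A quantity is *moderate* if its size is at most $e^{O(L^2)}$, and *tiny* if its size is at most $e^{O(L^2)}\eta$. All matrices below have moderate dimensions, so these terms mean the same for entries as for norms. Appendix A contains every proof not given in full here.

### 4.1 Piecewise-polynomial approximation of the kernel

Appendix A.1 constructs a sum $\sum_j w_je^{-s_j\|x-x'\|^2}$ within $2^{-20L}$ of $k$ on $\mathcal X^2$. It has $O(L^2)$ terms, with $w_j\ge0$, $\sum_j w_j\le1$, and $s_j\le4^M$ for some $1\le M=O(L)$. The *level* of a term is the least $m\ge0$ with $s_j\le4^m$. Let $k_m$ be the sum of the terms of level $m$.

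The *cells* of level $m$ are the dyadic cubes of side $2^{-m}$, taken half-open so that they partition $\mathcal X$. Cell $Q$ has centre $c_Q$. The distance between two level-$m$ cells is $2^m\|c_Q-c_{Q'}\|_\infty$. A point is *near* a level-$m$ cell $R$ if its own level-$m$ cell is within distance $\rho$ of $R$. A point near $R$ is near every ancestor of $R$. A point that is not near $R$ is at least $2^{-m}\rho$ away from all of $R$.

Let $u_m(x)$ be the vector with entries

$$\mathbf 1_Q(x)\,\big(2^m(x-c_Q)\big)^{\mathbf n},\qquad Q\text{ of level }m,\quad \mathbf n\in\{0,\dots,p-1\}^d .$$

Re-expanding monomials on child cells gives matrices $E_m$ with $u_{m-1}=E_m^\top u_m$. The $(Q,Q')$ block of the matrix $W_m$ holds the corresponding Taylor coefficients of $k_m(c_Q+2^{-m}z,\,c_{Q'}+2^{-m}z')$ in $(z,z')$. Define

$$\tilde k_{>m}(x,x')=\sum_{l=m+1}^{M}u_l(x)^\top W_l\,u_l(x'),\qquad \tilde k=\tilde k_{>-1}.$$

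A tilde marks posterior quantities computed with $\tilde k$.

**Lemma 4.1.** *Each $W_m$ is positive semidefinite and moderate, and its blocks at distance greater than $\rho$ are tiny. Moreover, $|\tilde k_{>m}-\sum_{l>m}k_l|\le\eta$ and $|k-\tilde k|\le2^{-19L}$. On $\mathcal X$ we have $|\alpha-\tilde\alpha|\le\epsilon_0$ and $|\sigma-\tilde\sigma|\le\epsilon_0$.*

Thus $\tilde k$ is the covariance of $\tilde f=\sum_m u_m^\top\xi_m$, with independent $\xi_m\sim\mathcal N(0,W_m)$. Put $\zeta_0=\xi_0$ and $\zeta_m=E_m\zeta_{m-1}+\xi_m$. Then $\tilde f$ is the coarse field $u_m^\top\zeta_m$ plus an independent fine field with kernel $\tilde k_{>m}$. Let $a_m$ and $Z_m$ be the posterior mean and covariance of $\zeta_m$ in this model.

Let $U_m$ have rows $u_m(x_i)^\top$, and define

$$A_m=\tilde k_{>m}(X,X)+\lambda I,\qquad \omega_m(x)=A_m^{-1}\tilde k_{>m}(X,x),$$

$$C_m(x,x')=\tilde k_{>m}(x,x')-\omega_m(x)^\top\tilde k_{>m}(X,x'),\qquad \phi_m(x)=u_m(x)-U_m^\top\omega_m(x).$$

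Given $\zeta_m$ and $y$, the value $\tilde f(x)$ has mean $\omega_m(x)^\top y+\phi_m(x)^\top\zeta_m$ and variance $C_m(x,x)$. Averaging over $\zeta_m$ gives, for every $m$,

$$\tilde\mu(x)=\omega_m(x)^\top y+\phi_m(x)^\top a_m,\qquad \tilde\sigma^2(x)=C_m(x,x)+\phi_m(x)^\top Z_m\phi_m(x).\tag{1}$$

The next lemma says that inference about the fine field is local, whatever the design.

**Lemma 4.2.** *Let $0\le m\le M$ and $\|x-x'\|\ge2^{-m}\rho$. Then $\tilde k_{>m}(x,x')$ and $C_m(x,x')$ are tiny. If $x'$ is a data point, its weight in $\omega_m(x)$ is tiny. If both are data points, their entry in $A_m^{-1}$ is tiny.*

For a level-$m$ cell $R$, let $\Omega_R$ be the $L^{O(d)}$ indices that belong to cells within distance $\rho$ of $R$. The *summary* of $R$ is

$$a^R=a_m[\Omega_R],\qquad S^R=Z_m[\Omega_R,\Omega_R]+\tau I .$$

**Lemma 4.3.** *A deterministic data structure can insert an observation, or return the summary of any cell with error at most $\eta^{1/2}$, in time $L^{O(d)}$.*

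### 4.2 Optimization formulation

Starting from the root $\mathcal X$, split a cell of level $m<M$ into its $2^d$ children whenever some data point is near it. Each point is near at most $(2\rho+1)^d$ cells per level, so the tree has $(N+1)L^{O(d)}$ nodes.

Let $Q$ be a leaf of level $m$. Either $m=M$ or no data point is near $Q$. In both cases $\omega_m$ is tiny on $Q$. By (1), the posterior on $Q$ is then approximated by the polynomials

$$P(x)=u_m(x)^\top\hat a_m,\qquad V(x)=\textstyle\sum_{l>m}k_l(x,x)+u_m(x)^\top\hat Z_m u_m(x)+\tau .$$

Here hats denote the values supplied by Lemma 4.3, and the sum is a constant. For $b\ge0$, the *leaf problem* is

$$\min_{x\in\bar Q,\ z\ge0}\ P(x)-bz\qquad\text{s.t.}\quad z^2\le V(x).\tag{2}$$

The variance constraint is relaxed as in Xie et al. (2025). Problem (2) has $d+1$ variables, whatever the sample size.

**Lemma 4.4.** *For a leaf $Q$ and a rational $b\in[0,2^{L+1}]$ with $O(L)$ bits, we can compute $x_Q\in Q$ and a key $\kappa_Q$ in time $L^{O(d)}$ such that*

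$$\kappa_Q\le\inf_Q(\tilde\mu-b\tilde\sigma),\qquad \tilde\mu(x_Q)-b\tilde\sigma(x_Q)\le\kappa_Q+\epsilon_0 .$$

A new observation can change the LCB on every leaf, so updating the leaves near it is not enough. For times $t'\le t$, define the *drift* of a cell $R$, omitting the superscript $R$, by

$$D_R(t',t)=(a_t-a_{t'})^\top S_{t'}^{-1}(a_t-a_{t'})+\operatorname{tr}\big(I-S_{t'}^{-1}S_t\big).\tag{3}$$

Both terms are non-negative, because $S_t\preceq S_{t'}$. Set $\vartheta=\theta/(4M)$. Algorithm 1 descends into a subtree only when it must.

**Algorithm 1 (step $t$).** Insert $(x_t,y_t)$ using Lemma 4.3, update the tree, and call VISIT(root). Return $\hat x_t=x_{\rm root}$ and $\underline\alpha_t=\kappa_{\rm root}-\epsilon/2$. At $t=0$ nothing is inserted, and the root counts as new.

VISIT($R$):

1. Compute the current summary of $R$.
2. Return if all of the following hold: $R$ is not new, $x_t$ is not near $R$, and the computed drift since the checkpoint of $R$ is at most $\vartheta^2/2$.
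3. Otherwise $R$ is *opened*. Store its current summary as its checkpoint.
4. If $R$ is a leaf, obtain $(x_R,\kappa_R)$ from Lemma 4.4 with $b=\beta^{1/2}+\theta/4$.
5. Otherwise visit every child, and copy the point and key of the child with the smallest key.

The computed drift has error at most $e^{O(L^2)}\tau^{-2}\eta^{1/2}\le\vartheta^2/4$. Hence a visited cell that stays closed has drift at most $\vartheta^2$. A cell opened by the drift test has drift at least $\vartheta^2/4$.

### 4.3 Theoretical Analysis

We begin with a single acquisition function.

**Theorem 4.5.** *In the setting of Section 3, for any data with $N\ge1$, a deterministic algorithm returns $\hat x\in\mathcal X$ and a number $\underline\alpha$ with*

$$\underline\alpha\le\min_{\mathcal X}\alpha\le\alpha(\hat x)\le\underline\alpha+\epsilon$$

*in time $NL^{O(d)}$.*

*Proof.* Insert all observations and build the tree. Apply Lemma 4.4 to every leaf with $b=\beta^{1/2}$. For the leaf $Q$ with the smallest key, return $\hat x=x_Q$ and $\underline\alpha=\kappa_Q-\epsilon_0$. Lemma 4.1 gives $\underline\alpha\le\min\alpha$ and $\alpha(\hat x)\le\underline\alpha+3\epsilon_0$. There are $NL^{O(d)}$ operations, each of cost $L^{O(d)}$. ∎

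For example, the time is $N^{1+o(1)}$ when $L=O(\log N)$ and $d=o(\log N/\log\log N)$.

For the sequential problem, the main point is that one summary controls an entire subtree, however many leaves it has.

**Lemma 4.6.** *Suppose that no point inserted during $(t',t]$ is near $R$, and that $D_R(t',t)\le\vartheta^2$. Then on $R$,*

$$|\tilde\mu_t-\tilde\mu_{t'}|\le\vartheta\tilde\sigma_{t'}+\epsilon_0,\qquad 0\le\tilde\sigma_{t'}-\tilde\sigma_t\le\vartheta\tilde\sigma_{t'}+\epsilon_0 .$$

**Theorem 4.7.** *In the setting of Section 3, run Algorithm 1 for $T\le2^L$ steps, stopping if some $|y_t|>2^L$.*

*(a) For every data sequence and every completed step $t$,*

$$\underline\alpha_t\le\min_{\mathcal X}\alpha_t\le\alpha_t(\hat x_t)\le\underline\alpha_t+\theta(1+\beta^{1/2})\,\sigma_t(\hat x_t)+\epsilon .$$

*Step $t$ takes time at most $(t+1)L^{O(d)}$.*

*(b) If the data follow the GP model, under any adaptive design, the expected total time is $TL^{O(d)}/\theta^2$.*

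*Proof (Sketch).* The last opening times along a root-to-leaf path cut the age of the leaf into at most $M$ intervals. Lemma 4.6 applies to each, which gives (a). For (b), the posterior mean of a summary is a martingale. Its expected drift between two openings is therefore at most twice the expected decrease of $\log\det S^R$. These decreases telescope to at most $L^{O(d)}$ per node. The full proof is in Appendix A.6. ∎

## 5 RESULTS

### 5.1 Single acquisition function optimization

The dependence on $N$ in Theorem 4.5 is nearly optimal, since the data must be read. The exponent of $L$ is conditionally optimal too.

**Theorem 5.1.** *Fix the RBF family or a Matérn family, with the lengthscale part of the input. Unless ETH fails, no deterministic algorithm finds an $\epsilon$-minimizer of $\alpha$ in time $\Phi(d)N^{O(1)}L^{o(d)}$, for any computable function $\Phi$. This holds even when $y=0$ and $\lambda=\beta=1$.*

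*Proof (Sketch).* We encode $q$-Clique as the search for a point far from the data in dimension $2q+1$. At a short lengthscale, the posterior variance reveals the distance to the nearest data point. See Appendix A.7. ∎

The hard instances use short lengthscales and high accuracy. The theorem makes no claim about constant $\epsilon$, or about the relative tolerance of Theorem 4.7.

### 5.2 Bayesian optimization using Algorithm 1

**Corollary 5.2.** *Fix $d$, the kernel, $\lambda$ and $\delta\in(0,1)$. For all large $T$ there are $\beta=O(d\log T)$ and $L=O(\log T)$ with the following property. Under the GP model, run Algorithm 1 with $\epsilon=1/T$, $\theta=1/\lceil\log T\rceil$ and $x_{t+1}=\hat x_t$. The expected total computation is $T(\log T)^{O(d)}$. With probability at least $1-\delta$, the run is completed and*

$$R_T\le(1+\theta)\sqrt{C_1T\beta\gamma_T}+2,\qquad C_1=8/\log(1+\lambda^{-1}).$$

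*Proof.* We follow the argument of Srinivas et al. (2012). By Kolmogorov's continuity theorem, $f$ is almost surely Hölder continuous, with an exponent depending only on $\nu$. With probability $1-\delta/3$, its supremum norm and Hölder constant are bounded by a constant independent of $T$. On this event, a fixed grid $\mathcal G$ of $T^{O(d)}$ points satisfies $\min_{\mathcal G}f\le\min f+1/T$. The grid is used only in the analysis.

For large $T$, all $|e_t|\le T$ with probability at least $1-\delta/3$. On these two events the run is not stopped, for a suitable $L=O(\log T)$.

Take $\beta\ge2\log(3T(|\mathcal G|+1)/\delta)$ of order $d\log T$, with $\beta^{1/2}$ a ratio of integers at most $T$. By a Gaussian union bound, with probability at least $1-\delta/3$ we have $|f-\mu_{t-1}|\le\beta^{1/2}\sigma_{t-1}$ on $\mathcal G\cup\{x_t\}$ for all $t\le T$. Then $\min f\ge\underline\alpha_{t-1}-1/T$ and $f(x_t)\le\alpha_{t-1}(x_t)+2\beta^{1/2}\sigma_{t-1}(x_t)$. Since $\beta\ge1$, Theorem 4.7(a) gives

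$$f(x_t)-\min f\le2(1+\theta)\beta^{1/2}\sigma_{t-1}(x_t)+2/T .$$

Lemmas 5.3 and 5.4 of Srinivas et al. (2012) give $4\sum_t\sigma^2_{t-1}(x_t)\le C_1\gamma_T$. Cauchy–Schwarz yields the regret bound, and Theorem 4.7(b) yields the time bound. ∎

## 6 CONCLUSION

For RBF and Matérn kernels with positive noise, a certified global minimum of the LCB costs $NL^{O(d)}$, and ETH rules out an exponent $o(d)$. Under the GP model in fixed dimension, maintaining a certified minimum to within a small fraction of the confidence width costs only polylogarithmic expected amortized time.

Refitting the hyperparameters requires rebuilding the structure, and our amortized bound assumes a correctly specified model. It remains open whether the dependence on $1/\theta$ can be made polylogarithmic. A practical next step is to combine the drift test with a mixed-integer solver at the leaves.

## A Extended Proofs

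### A.1 The Gaussian sum and proof of Lemma 4.1

**Gaussian sum.** The RBF kernel is a single term. At distance $r$, the Matérn kernel equals $\int_{\mathbb R}g(t)\,dt$, where

$$g(t)=\Gamma(\nu)^{-1}\exp\!\big(\nu t-e^t-\nu r^2e^{-t}/2\ell^2\big).$$

On the strip $|\operatorname{Im}t|<\pi/3$, the function $g$ is analytic and bounded by $\Gamma(\nu)^{-1}\exp(\nu\operatorname{Re}t-e^{\operatorname{Re}t}/2)$. This bound has integral $2^\nu$. The trapezoidal rule with step $h$ therefore has error at most $2^{\nu+1}/(e^{2\pi^2/3h}-1)$, uniformly in $r$ (Trefethen and Weideman, 2014, Theorem 5.1).

Take $h=\Theta(1/L)$ and keep the nodes with $|t|\le O(L)$. For suitable constants, the error is at most $2^{-21L}$. There are $O(L^2)$ terms, with positive weights and exponents at most $2^{O(L)}$. The case $r=0$ shows that the weights sum to $1\pm2^{-21L}$. Normalize them, and round weights and exponents down to $O(L)$ digits. The resulting sum is computable in time $L^{O(1)}$ and has the stated properties.

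**Taylor coefficients.** The matrix $W_m$ is the covariance of scaled derivatives of a $\mathcal{GP}(0,k_m)$, so it is positive semidefinite. In local coordinates, a level-$m$ Gaussian is

$$\exp\Big(-s4^{-m}\sum_{c=1}^d(n_c+z_c-z'_c)^2\Big),\qquad n=2^m(c_Q-c_{Q'}).$$

On the complex unit polydisc its modulus is at most $e^{4d}$. If $\|n\|_\infty\ge2$, then $m\ge1$ and $s4^{-m}>1/4$, so the modulus is at most $e^{4d}e^{-(\|n\|_\infty-2)^2/4}$. Cauchy's estimate gives the same bounds for the entries of $W_m$.

Real local coordinates lie in $[-\frac12,\frac12]$. Truncating the series therefore costs at most $2d\,e^{4d}2^{2d-p}\le\eta/(M+1)$ per level. This proves both kernel bounds.

**Posterior.** Let two positive semidefinite kernels be bounded by $2$ and differ by at most $\Delta$. Their regularized Gram matrices $A,A'$ have inverses of norm at most $1/\lambda$. The identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$ gives

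$$\|A^{-1}-A'^{-1}\|\le N\Delta/\lambda^2.\tag{4}$$

Hence the means differ by at most $3N^22^L\Delta/\lambda^2$, and the variances by at most $9N^2\Delta/\lambda^2$. Both bounds are at most $2^{6L}\Delta$. With $\Delta=2^{-19L}$, we obtain $|\mu-\tilde\mu|\le2^{-13L}$ and $|\sigma-\tilde\sigma|\le2^{-6.5L}$. Since $\beta^{1/2}\le2^L$, the lemma follows. ∎

### A.2 Proof of Lemma 4.2

Let $\bar A$ be the regularized Gram matrix of $\sum_{l>m}k_l$. All its Gaussians have $s>4^m$. Take $\psi\in\mathbb R^d$ with $\|\psi\|^2=4^m/L$, and let $\Psi=\operatorname{diag}(e^{\psi\cdot x_i})$.

Let $G$ be the Gram matrix of one such Gaussian, and let $\chi\sim\mathcal N(0,2sI)$. Completing the square gives, for real $v$,

$$v^\top\Psi G\Psi^{-1}v=e^{\|\psi\|^2/4s}\ \mathbb E\Big[\Big|\sum_jv_je^{\mathrm i\chi\cdot x_j}\Big|^2\cos\frac{\chi\cdot\psi}{2s}\Big].$$

The prefactor is at most $2$. The argument of the cosine is Gaussian with variance at most $1/(2L)$, so the cosine is negative with probability at most $2e^{-2L}$. The right-hand side is thus at least $-4Ne^{-2L}\|v\|^2\ge-\frac\lambda2\|v\|^2$.

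Summing with the weights $w_j$ gives $v^\top\Psi\bar A\Psi^{-1}v\ge\frac\lambda2\|v\|^2$. Hence $\|\Psi\bar A^{-1}\Psi^{-1}\|\le2/\lambda$. Choosing $\psi$ parallel to $x_i-x_j$ yields

$$|(\bar A^{-1})_{ij}|\le\tfrac2\lambda\exp\!\big(-2^m\|x_i-x_j\|/\sqrt L\big).$$

By (4) and Lemma 4.1, $A_m^{-1}-\bar A^{-1}$ is tiny. So the entries of $A_m^{-1}$ are tiny already at distance $2^{-m}\rho/3$. The same holds for $\tilde k_{>m}$, by Gaussian decay.

Now expand $\omega_m(x)$ and $C_m(x,x')$ as sums of products. Each product follows a chain of at most three steps from $x$ to $x'$. One step has length at least $2^{-m}\rho/3$ and contributes a tiny factor. The other factors, and the number of products, are moderate. ∎

### A.3 Proof of Lemma 4.3

**Exact recursions.** Put

$$B_m=U_m^\top A_m^{-1}U_m,\qquad h_m=U_m^\top A_m^{-1}y,\qquad \Pi_m=I+B_mW_m .$$

Since $A_{m-1}=A_m+U_mW_mU_m^\top$, we have $U_m^\top A_m^{-1}=\Pi_mU_m^\top A_{m-1}^{-1}$. Direct multiplication then shows that $\Pi_m$ has the inverse

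$$F_m=I-U_m^\top A_{m-1}^{-1}U_mW_m.\tag{5}$$

We have $A_M=\lambda I$ and $U_{m-1}=U_mE_m$. This gives the upward recursion

$$B_M=\lambda^{-1}U_M^\top U_M,\quad h_M=\lambda^{-1}U_M^\top y,\quad B_{m-1}=E_m^\top F_mB_mE_m,\quad h_{m-1}=E_m^\top F_mh_m.\tag{6}$$

Given $\zeta_{m-1}$ and $y$, Gaussian conditioning shows that $\xi_m$ has mean $W_mF_m(h_m-B_mE_m\zeta_{m-1})$ and covariance $W_mF_m$. By (5), $I-W_mF_mB_m=F_m^\top$. With $G_m=F_m^\top E_m$, we obtain the downward recursion

$$a_m=G_ma_{m-1}+W_mF_mh_m,\qquad Z_m=G_mZ_{m-1}G_m^\top+W_mF_m.\tag{7}$$

The terms involving $G_m$ are absent for $m=0$.

All these quantities are moderate. For $B_m$, $h_m$ and $F_m$, this follows from their closed forms and $\|A_m^{-1}\|\le1/\lambda$. Every product $E_m\cdots E_{l+1}$ has entries at most $1$, since it re-expands products of powers $(cz+c')^n$ with $|c|+|c'|\le1$. Hence $\operatorname{Cov}(\zeta_m)$ is moderate. So are $Z_m\preceq\operatorname{Cov}(\zeta_m)$ and $a_m=\operatorname{Cov}(\zeta_m)U_m^\top A_{-1}^{-1}y$.

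By (5) and Lemmas 4.1 and 4.2, the blocks of $F_m$ at distance greater than $3\rho$ are tiny.

**Computed recursions.** Truncate the data and round all results to $L^5$ binary digits after the point. Let $\hat W_m$ be $W_m$ to this precision, with the blocks beyond distance $\rho$ set to zero. Any entry can be computed on demand in time $L^{O(1)}$.

Run (6) and (7) with hatted quantities, defining $\hat F_m$ one column at a time. Let $\mathbf e$ be the unit vector of an index in cell $Q$. The corresponding column minimizes $\|\hat\Pi_mz-\mathbf e\|$, where $\hat\Pi_m=I+\hat B_m\hat W_m$, over vectors $z$ supported within distance $3\rho$ of $Q$.

**Error.** Suppose that $\hat B_m$ and $\hat h_m$ have error at most $\Delta$, with $\eta\le\Delta\le\eta^{1/2}$. Then $\|\hat\Pi_m-\Pi_m\|\le e^{O(L^2)}\Delta$, so $\hat\Pi_m^{-1}$ exists and is moderate.

The exact column of $F_m$, restricted to the allowed support, has residual at most $e^{O(L^2)}\Delta$. The minimizer's residual is no larger, and the unrestricted exact column obeys the same bound. Multiplying by $\hat\Pi_m^{-1}$ gives $\|\hat F_m-F_m\|\le e^{O(L^2)}\Delta$.

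Each step of (6) or (7) therefore multiplies the error by a moderate factor. The initial error is tiny and there are $O(L)$ steps. The final error is $e^{O(L^3)}\eta\le\eta^{1/2}$, which also closes the induction.

**Cost.** The matrix $\hat B_M$ is block diagonal. A step of (6) turns bandwidth $n$ into at most $(n+3\rho)/2+1$, so every $\hat B_m$ has bandwidth at most $4\rho$. Each least-squares problem thus has size $L^{O(d)}$, and exact elimination solves it in time $L^{O(d)}$.

Every computed entry depends only on entries within $O(\rho)$ cells at the preceding level, and distances halve on passing to parents. An insertion therefore changes $\hat B_m$, $\hat h_m$ and $\hat F_m$ only within $O(\rho)$ cells of the new point, at each level. We recompute those entries. The result equals a computation from scratch, so errors do not accumulate over insertions. Entries that differ from the initial values $0,0,I$ are kept in a balanced search tree.

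Likewise, the summary of $R$ requires (7) only within $O(\rho)$ cells of each ancestor of $R$. Both operations take time $L^{O(d)}$. ∎

### A.4 Proof of Lemma 4.4

By (1) and Lemmas 4.1–4.3, on $Q$ we have $|P-\tilde\mu|\le\tau$ and $0\le V-\tilde\sigma^2\le2\tau$. So $J=P-b\sqrt V$ is within $\epsilon_0/8$ of $\tilde\mu-b\tilde\sigma$ on $Q$, and $|J|\le2^{O(L)}$. By continuity, $V\ge0$ on $\bar Q$.

For a closed box $Q'\subseteq\bar Q$, the inequality $\min_{Q'}J\le c$ is equivalent to the feasibility of

$$x\in Q',\qquad z\ge0,\qquad z^2\le V(x),\qquad P(x)-bz\le c .$$

The degrees and bit lengths are $L^{O(1)}$, so Renegar's algorithm decides this in time $L^{O(d)}$.

Bisection finds $c$ with $c-\epsilon_0/4<\min_{\bar Q}J\le c$. Next, repeatedly halve the box along its longest side, keeping a half that is feasible at level $c$. Stop when the diameter is at most $\tau$, and let $x_Q$ be the centre.

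The polynomials $P$ and $V$ have moderate Lipschitz constants on $\bar Q$, so $J(x_Q)\le c+\epsilon_0/4$. The key $\kappa_Q=c-\epsilon_0/2$ satisfies both claims. Only $L^{O(1)}$ feasibility tests are used. ∎

### A.5 Proof of Lemma 4.6

Let $R$ have level $m$, and fix $x\in R$. Suppose that we insert a point $x'$ that is not near $R$. For any data vector $v$ with new entry $v'$, the rank-one update formula changes $\omega_m(x)^\top v$ by

$$C_m(x,x')\,\frac{v'-\omega_m(x')^\top v}{C_m(x',x')+\lambda}.$$

It decreases $C_m(x,x)$ by $C_m(x,x')^2/(C_m(x',x')+\lambda)$.

Apply this with $v=y$ and with each column of $U_m$. By Lemma 4.2, the quantities $\omega_m(x)^\top y$, $\phi_m(x)$ and $C_m(x,x)$ change by tiny amounts over the whole interval $(t',t]$. The same lemma shows that $\phi_m(x)$ is tiny outside $\Omega_R$.

Let $\phi$ be the restriction of $\phi_m(x)$ to $\Omega_R$ at time $t'$. It is moderate, so $\tau\|\phi\|^2\le e^{-L^2}$. From (1) and $C_m(x,x)\ge0$, up to errors of at most $2e^{-L^2}$,

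$$\tilde\mu_t-\tilde\mu_{t'}=\phi^\top(a_t-a_{t'}),\qquad \tilde\sigma_{t'}^2-\tilde\sigma_t^2=\phi^\top(S_{t'}-S_t)\phi,\qquad \phi^\top S_{t'}\phi\le\tilde\sigma_{t'}^2 .$$

The first term of (3) and Cauchy–Schwarz give $|\phi^\top(a_t-a_{t'})|\le\vartheta(\phi^\top S_{t'}\phi)^{1/2}$.

The matrix $I-S_{t'}^{-1/2}S_tS_{t'}^{-1/2}$ is positive semidefinite with trace at most $\vartheta^2$. Hence $S_{t'}-S_t\preceq\vartheta^2S_{t'}$, and

$$0\le\tilde\sigma_{t'}^2-\tilde\sigma_t^2\le\vartheta^2\tilde\sigma_{t'}^2+\epsilon_0^2 .$$

Both claims follow. ∎

### A.6 Proof of Theorem 4.7

**(a)** Nearness passes to ancestors, so every node near $x_t$ is opened at step $t$. In particular, every new node is reached and opened. A subtree changes only when its top node is opened. Thus $\kappa_{\rm root}$ is always the smallest leaf key.

Fix a leaf $Q$, with path $R_0,\dots,R_m=Q$ from the root. Let $t_i$ be the last opening time of $R_i$, so that $t=t_0\ge t_1\ge\dots\ge t_m=:t'$.

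Suppose that $t_i<t_{i-1}$. Then $R_i$ was visited at time $t_{i-1}$ and stayed closed, so $D_{R_i}(t_i,t_{i-1})\le\vartheta^2$. Also, no point inserted after $t_i$ is near $R_i$. Lemma 4.6 therefore applies to $R_i\supseteq Q$ on $(t_i,t_{i-1}]$.

Sum over $i$, using $\tilde\sigma_{t_i}\le\tilde\sigma_{t'}$ and $M\vartheta=\theta/4$. On $Q$ we obtain

$$|\tilde\mu_t-\tilde\mu_{t'}|\le\tfrac\theta4\tilde\sigma_{t'}+M\epsilon_0,\qquad 0\le\tilde\sigma_{t'}-\tilde\sigma_t\le\tfrac\theta4\tilde\sigma_{t'}+M\epsilon_0.\tag{8}$$

The leaf was solved at time $t'$ with $b=\beta^{1/2}+\theta/4$. Hence on $Q$,

$$\tilde\alpha_t\ge\tilde\mu_{t'}-b\tilde\sigma_{t'}-M\epsilon_0\ge\kappa_Q-M\epsilon_0 .$$

With Lemma 4.1, this gives $\min\alpha_t\ge\kappa_{\rm root}-(M+1)\epsilon_0\ge\underline\alpha_t$.

Now take the leaf that supplies $\hat x_t$. At this point, (8) and Lemma 4.4 give

$$\tilde\alpha_t\le\kappa_{\rm root}+\epsilon_0+(2+\beta^{1/2})\tfrac\theta4\tilde\sigma_{t'}+(1+\beta^{1/2})M\epsilon_0,\qquad \tilde\sigma_{t'}\le\tfrac43(\tilde\sigma_t+M\epsilon_0).$$

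Applying Lemma 4.1 once more,

$$\alpha_t(\hat x_t)\le\kappa_{\rm root}+\theta(1+\beta^{1/2})\sigma_t(\hat x_t)+5(1+\beta^{1/2})M\epsilon_0 .$$

The last term is at most $\epsilon/2$, which proves the certificate. Each node is visited at most once per step, at cost $L^{O(d)}$, which proves the worst-case time bound.

**(b)** An opening causes at most $2^d$ visits, so it suffices to count openings. Those caused by new nodes or by nearness number $TL^{O(d)}$ in total. It remains to count those caused by drift.

First suppose that the data are generated from $\tilde f$, with the same design rule and noise. If the run stops, continue sampling at a fixed point and open nothing. Let $\mathcal F_t$ contain the first $t$ observations and the design randomness. For any cell $R$, the vector $a_t^R$ and the matrix $S^R_t-\tau I$ are the conditional mean and covariance of $\zeta_m[\Omega_R]$ given $\mathcal F_t$.

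For stopping times $t'\le t\le T$, the law of total covariance gives

$$\mathbb E\big[(a_t-a_{t'})(a_t-a_{t'})^\top\mid\mathcal F_{t'}\big]=S_{t'}-\mathbb E[S_t\mid\mathcal F_{t'}].$$

The two terms of (3) thus have equal expectations. Applying $1-u\le-\log u$ to eigenvalues,

$$\mathbb E\,D_R(t',t)=2\,\mathbb E\operatorname{tr}(I-S_{t'}^{-1}S_t)\le2\,\mathbb E\big[\log\det S_{t'}-\log\det S_t\big].\tag{9}$$

Let $t^0\le t^1\le\dots\le t^{T+1}$ be the successive opening times of $R$, padded with the value $T$. These are stopping times. Each opening caused by drift contributes at least $\vartheta^2/4$ to $\sum_iD_R(t^i,t^{i+1})$, and all terms are non-negative. Summing (9), the expected number of such openings is at most

$$8\vartheta^{-2}\,\mathbb E\big[\log\det S_{t^0}-\log\det S_T\big].$$

The bracket vanishes if $R$ is never created. Otherwise it is at most $L^{O(d)}$, because $S^R$ has dimension $L^{O(d)}$ and eigenvalues in $[\tau,e^{O(L^2)}]$. At most $TL^{O(d)}$ cells are ever created. Summing over all cells gives expected time $TL^{O(d)}/\theta^2$.

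It remains to pass from $\tilde k$ to $k$. Condition on the design randomness. The density of $(y_1,\dots,y_t)$ is the product of the predictive densities. It therefore equals the $\mathcal N(0,A)$ density at $y$, where $A$ is the regularized Gram matrix of the realized design.

Suppose that all $|y_i|\le2^L$, and put $\Delta=2^{-19L}$. By (4), the log-ratio of the densities under $k$ and $\tilde k$ is at most

$$\tfrac12\|y\|^2\,T\Delta/\lambda^2+\tfrac12T^2\Delta/\lambda\le1 .$$

The second term bounds the difference of the log-determinants. Step $t$ is executed only on this event, so its expected cost under $k$ is at most $e$ times its expected cost under $\tilde k$. ∎

### A.7 Proof of Theorem 5.1

Under ETH, deciding whether an $n$-vertex graph has a $q$-clique cannot be done in time $\Phi(q)n^{o(q)}$ for any computable $\Phi$ (Chen et al., 2006). Assume $n\ge3$ and $2\le q\le n$. Put $d=2q+1$ and $H=18qdn^2$.

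**A polytope.** Write $x=(z_0,z_1,\dots,z_q)$, with $z_0\in\mathbb R$ and $z_j\in\mathbb R^2$ for $j\ge1$. Let $v_1,\dots,v_n$ be the vertices of a regular polygon inscribed in the unit circle. Impose the following constraints:

- $\pm z_0\le0$, and every other coordinate lies in $[-1,1]$.
- Each $z_j$ with $j\ge1$ lies in the polygon.
- $v_i\cdot z_j+v_{i'}\cdot z_{j'}\le1+\cos(2\pi/n)$ whenever $1\le j<j'$ and the vertices $i,i'$ are equal or non-adjacent.

Write each constraint as $\mathbf e\cdot x\le c$, with $\|\mathbf e\|=1$ and $0\le c\le\sqrt2$.

**The design.** We work in $[-2H,2H]^d$. For each constraint, add the point $s\mathbf e$, where $s=c+\sqrt{c^2+H^2}\in[H,H+3]$. Then

$$\|x-s\mathbf e\|^2=H^2+\|x\|^2-2s(\mathbf e\cdot x-c).\tag{10}$$

Also add every point of the grid of spacing $H/(4d)$ whose norm is at least $H+H/(4\sqrt d)$. In total, $N\le(16d+1)^d+O(q^2n^2)$. Let $r(x)$ be the distance from $x$ to the design. The two constraints on $z_0$ and (10) give $r(x)^2\le H^2+\|x\|^2$.

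**If there is a clique.** Set $z_0=0$ and place $z_1,\dots,z_q$ at the clique's vertices. This point satisfies all constraints and has $\|x\|^2=q$. Its distance to every grid point is at least $H+\sqrt q$. Hence $r(x)^2\ge H^2+q$.

**If there is no clique.** Suppose that $r(x)\ge H$. We claim that $\|x\|<H/\sqrt d$. Otherwise, move $x$ radially outward, if necessary, until its norm is at least $H+H/(2\sqrt d)$. This stays in the box and moves $x$ by at most $H-H/(2\sqrt d)$. Rounding to the grid moves it by at most a further $H/(8\sqrt d)$ and reaches a design point. This contradicts $r(x)\ge H$.

By (10), every constraint is violated by at most $\|x\|^2/(2H)$. The coordinate constraints then give $\|x\|_\infty\le1+\|x\|_\infty/2$, so $\|x\|_\infty\le2$. All violations are therefore at most $\Delta=2d/H=1/(9qn^2)$.

Since $\cos(\pi/n)\ge1/2$, each $z_j$ lies in the polygon scaled by $1+2\Delta$. Writing $p_j=\max_iv_i\cdot z_j$, we obtain $p_j\le1+2\Delta$ and $\|z_j\|^2\le(1+2\Delta)p_j$.

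The maximizing indices do not form a clique. Since $1-\cos(2\pi/n)\ge8/n^2$, some pair satisfies $p_j+p_{j'}\le2-8/n^2+2\Delta$. Consequently,

$$\|x\|^2\le\Delta^2+(1+2\Delta)\big(q-8/n^2+2q\Delta\big)\le q-7/n^2 .$$

So $r(x)^2\le H^2+q-7/n^2$ throughout the box.

**From distance to variance.** Rescale the box to $[0,1]^d$ and round the design to $O(\log n)$ digits. We obtain rationals $1/5\le r_0<r_1\le1/3$ with $r_1-r_0\ge n^{-O(1)}$. If there is a clique, then $\max r\ge r_1$. If there is none, then $\max r\le r_0$.

Set $y=0$ and $\lambda=\beta=1$, so that $\alpha=-\sigma$. Write $k(r)$ for the kernel at distance $r$, which is decreasing in $r$. The eigenvalues of $K_{XX}+I$ lie in $[1,N+1]$, so

$$\frac{k(r(x))^2}{N+1}\le1-\sigma^2(x)\le N\,k(r(x))^2 .$$

For large $r/\ell$, we have $\log k(r)=-c'(r/\ell)^a+O(\log(r/\ell))$ for a constant $c'>0$. Here $a=2$ for the RBF kernel and $a=1$ for Matérn kernels. Since $\log N=O(n\log n)$, choosing $1/\ell=n^C$ for a large constant $C$ ensures $k(r_0)\ge2(N+1)k(r_1)$.

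The number $\pi_0=k(r_0)^2/(N+1)$ is at least $2^{-n^{O(1)}}$. Choose $\epsilon=2^{-n^{O(1)}}\le\pi_0/4$.

If there is a clique, every $\epsilon$-minimizer $\hat x$ of $\alpha$ satisfies $1-\sigma^2(\hat x)\le\pi_0/4+2\epsilon<\pi_0$, and hence $r(\hat x)>r_0$. If there is no clique, no point has $r>r_0$. Testing $r(\hat x)>r_0$ therefore decides the instance.

Here $L=n^{O(1)}$ and $d=2q+1$. An algorithm running in time $\Phi(d)N^{O(1)}L^{o(d)}$ would decide $q$-Clique in time $\Phi'(q)n^{o(q)}$ for a computable $\Phi'$, contradicting ETH. ∎
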